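# Asymptotically Exact Distribution Privacy for Noisy Sums of Independent Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanisms that hide global properties of a dataset save noise by modeling the released statistics as Gaussian. We determine what this model omits. Consider a sum of $n$ independent bounded records, each drawn from one of two arbitrary laws, where the secret is how many records follow each law. The sum is released with Gaussian noise of scale at least $n^{\gamma}$ times the range of one record, for any fixed $\gamma>0$. We prove that its privacy curve equals that of the Gaussian model *with one additional coordinate*, up to an additive error that vanishes with $n$, uniformly over the dimension and the two laws. The shift in that coordinate is an explicit kernel distance. It can reveal the secret even when the Gaussian model predicts perfect privacy, and no fixed number of moments controls it. The formula gives a polynomial-time mechanism that uses simulated records to find the asymptotically smallest private noise scale above this floor. For unstructured queries, calibration from samples can require exponentially many simulations.

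## 1 INTRODUCTION

An organization that publishes counts and averages may need to conceal the composition of the population behind them, such as the share of its customers with a high income. Property inference attacks recover information of this kind (Ateniese et al., 2015; Suri and Evans, 2022). Distribution privacy (Kawamoto and Murakami, 2019) and attribute privacy (Zhang et al., 2022) formalize protection against them.

The practical difficulty is deciding how much noise is needed. The Wasserstein Mechanism (Song et al., 2017) is general, but it requires high-dimensional transport distances. Chen and Ohrimenko (2023) give an efficient alternative, which also counts the randomness of the data towards privacy. They estimate the mean and covariance of the query by simulation, treat the query as Gaussian, and calibrate to a Mahalanobis distance.

Aggregates of real records are not Gaussian. Chen and Ohrimenko bound the effect of modeling error through max-divergence or $\infty$-Wasserstein distance, but both are infinite between a count and its Gaussian model. They ask for mechanisms that cover a wider range of distributions. We address the underlying question for sums: how private is the release when nothing is assumed about the shape of the records?

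Our positive results concern independent bounded records from two laws, and Gaussian noise above a floor stated in Section 2.2. Our contributions are the following.

- **An exact formula.** At each fixed $\epsilon$, the true value of $\delta$ is within $o(1)$ of its value for the Gaussian model with one additional coordinate (Theorem 3.1). The dimension is unrestricted, the coordinates of a record may depend on each other arbitrarily, and the outputs need not be close to Gaussian in total variation.
- **The limits of Gaussian modeling.** In the limit, the Gaussian model never overstates the leakage. It can miss all of it once the dimension is much larger than $\sqrt n$ (Section 3.2).
- **A guarantee for small $\delta$.** With a floor that also grows as $\ln(1/\delta)$, a related kernel distance gives an $(\epsilon,\delta)$ guarantee with no additive error in $\delta$ (Theorem 3.2).
- **Calibration from samples.** From $2n^2$ simulated records, a polynomial-time mechanism finds the smallest private noise scale above the floor, up to an $o(1)$ change in $\delta$ (Theorem 4.1). We give a contrasting lower bound for unstructured queries (Proposition 4.1).

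Proofs are in the appendix.

## 2 PRIVACY FRAMEWORK

### 2.1 Distribution Privacy

For random variables $Y,Y'$, define the *privacy curve*
$$\delta_\epsilon(Y,Y')=\sup_S\,\{\Pr(Y\in S)-e^\epsilon\Pr(Y'\in S)\}.$$
If they have positive densities $p,p'$, then
$$\delta_\epsilon(Y,Y')=\mathbb E\big(1-e^\epsilon p'(Y)/p(Y)\big)_+.\tag{1}$$

**Definition 2.1 (Distribution Privacy).** Let $\Psi$ be a set of ordered pairs of dataset distributions, and let $Y_\theta$ be the output of a mechanism on a dataset drawn from $\theta$. The mechanism satisfies $(\epsilon,\delta)$-distribution privacy for $\Psi$ if $\delta_\epsilon(Y_\theta,Y_{\theta'})\le\delta$ for all $(\theta,\theta')\in\Psi$.

### 2.2 Noisy Sums

We identify each record with its vector of contributions to $m$ statistics. The mechanism releases
$$Y=X_1+\dots+X_n+Z,\qquad Z\sim\mathcal N(0,\Gamma),\quad\Gamma\succ0.$$
Let $P,Q$ be boundedly supported laws on $\mathbb R^m$. Under $\theta_i$ the records are independent, with $i$ drawn from $Q$ and $n-i$ from $P$.

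This covers the two usual models of a sensitive proportion. If $Q$ and $P$ describe records with and without an attribute, then $(\theta_i,\theta_j)$ compares two counts of that attribute. If $P$ and $Q$ are two whole populations, then $(\theta_0,\theta_n)$ compares i.i.d. samples from them.

Fix a pair $(\theta_i,\theta_j)$ and put $N=|j-i|$. Let $Y,Y'$ be the two outputs, with means $\mu,\mu'$ and covariances $C,C'$, noise included. Put $\bar C=(C+C')/2$ and write $|x|_B=(x^{\mathrm T}B^{-1}x)^{1/2}$. Let $r$ and $\rho$ be the diameters of $\operatorname{supp}P\cup\operatorname{supp}Q$ in the norms $|\cdot|_\Gamma$ and $|\cdot|_{\bar C}$ respectively. Then $\rho\le r$.

**Definition 2.2 (Admissible Noise).** For $\gamma\in(0,1]$, the noise is *$\gamma$-admissible* for the pair if $r\le1/\ln n$ and $\rho\le n^{-\gamma}$.

Suppose the records lie in a set of Euclidean diameter $R$. For large $n$, the noise $\Gamma=\sigma^2I$ is admissible whenever $\sigma\ge n^\gamma R$. If the data itself fluctuates by at least $n^\gamma R$ in every direction, then $\sigma\ge R\ln n$ suffices. For comparison, group differential privacy uses noise of order at least $NR/\epsilon$.

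### 2.3 Relation to Earlier Work

The closest work is that of Chen and Ohrimenko (2023), whose analysis of adversarial uncertainty assumes Gaussian queries with equal covariances. The use of data randomness for privacy goes back to Bhaskar et al. (2011) and Bassily et al. (2013). Azize and Basu (2025) find the asymptotic privacy curve of a mean against membership inference, for one target record and independent coordinates. Xiao and Devadas (2023) calibrate noise by simulation to bound the information released about the whole dataset.

High-dimensional central limit theorems compare one sum with a Gaussian, in Wasserstein distance (Eldan et al., 2020; Fang and Koike, 2023) or in entropy and Fisher information (Courtade et al., 2019; see also Johnson and Barron, 2004, and arXiv:2612.22618). Theorem 3.1 compares two sums with each other, including when Gaussian approximation in total variation fails. To our knowledge, their privacy curve was not previously known for arbitrary laws in growing dimension.

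We use several existing ideas. Our distance is a maximum mean discrepancy (Gretton et al., 2012), and its exponential kernel is familiar from Gaussian mixtures (Ingster and Suslina, 2003). The score estimates use exchangeable pairs (Stein, 1986), lattice smoothing (Micciancio and Regev, 2007), and the splitting of derivatives across a convolution (Stam, 1959; Bobkov et al., 2014). The normality argument uses Appell polynomials (Giraitis and Surgailis, 1986) and the principle that a Gaussian polynomial with small contractions is nearly normal (Nualart and Peccati, 2005).

## 3 PRIVACY OF NOISY SUMS

### 3.1 The Privacy Curve

Let $\nu=Q-P$, let $c$ be the midpoint of the means of $P$ and $Q$, and put $u(x,x')=(x-c)^{\mathrm T}\bar C^{-1}(x'-c)$.

**Definition 3.1 (Residual Distance).** The residual distance $D\ge0$ of the pair is given by
$$D^2=N^2\iint\Big(e^{u}-1-u-\frac{u^2}{2}\Big)\,d\nu(x)\,d\nu(x').$$

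Each power of $u$ is a positive semidefinite kernel, so the right side is nonnegative. The subtracted terms correspond to the moments that the Gaussian model already describes.

**Theorem 3.1.** *For every $\gamma\in(0,1]$ and $\epsilon\ge0$ there is a sequence $\omega_n\to0$, depending only on $\gamma$ and $\epsilon$, with the following property. For all $m,P,Q,i,j$ and all $\gamma$-admissible noise,*
$$|\delta_\epsilon(Y,Y')-\delta_\epsilon(G,G')|\le\omega_n,$$
*where*
$$G\sim\mathcal N(\mu,C)\otimes\mathcal N(0,1),\qquad G'\sim\mathcal N(\mu',C')\otimes\mathcal N(D,1).$$

Thus everything that an attacker can learn from the non-Gaussian features of the data is worth one independent scalar observation. Deleting that coordinate is post-processing, so the true curve is at least the curve of the plain Gaussian model, up to $\omega_n$.

The proof also identifies the best attack. Unless the two outputs are asymptotically perfectly distinguishable, their log-likelihood ratio is approximated by the Gaussian one plus an explicit polynomial of degree at most $\lceil4/\gamma\rceil$.

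For equal covariances, the privacy curve of a Gaussian shift (Balle and Wang, 2018) gives a closed form.

**Corollary 3.1.** *In Theorem 3.1, suppose that $C=C'$, and put $\lambda^2=|\mu'-\mu|_C^2+D^2$. Then $\delta_\epsilon(Y,Y')$ is within $\omega_n$ of*
$$\Phi\Big(\frac\lambda2-\frac\epsilon\lambda\Big)-e^\epsilon\,\Phi\Big(-\frac\lambda2-\frac\epsilon\lambda\Big),$$
*where $\Phi$ is the standard normal distribution function and the expression is $0$ at $\lambda=0$.*

The criterion of Chen and Ohrimenko is therefore corrected by adding $D^2$ to the squared Mahalanobis distance.

### 3.2 When the Gaussian Model Is Accurate

Suppose that $n/4\le i,j\le3n/4$, and let $\Delta p=N/n$ be the change in proportion. Appendix D.1 shows that
$$D\le4\,\Delta p\,\rho\sqrt m+\rho^2|\mu'-\mu|_{\bar C}.\tag{2}$$
For admissible noise and bounded Mahalanobis distance, the Gaussian model is thus accurate when $\Delta p\,\rho\sqrt m\to0$. In general it is not.

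**Example 3.1 (Every Order Matters).** Fix $k\ge3$. Let $\zeta$ and $\zeta'$ be $\mathrm{Bin}(k,1/2)$ variables conditioned to be even and odd respectively, with $k/2$ subtracted. Their moments agree below order $k$ and differ at order $k$. Let $P,Q$ be the laws of $\zeta e_J$ and $\zeta'e_J$, where $e_J$ is an independent uniform standard basis vector.

Compare $\theta_0$ with $\theta_n$, taking $\Gamma=(n/m)I$ and $m\le n^\alpha$ for a fixed $\alpha<1$. For large $n$ this noise is admissible with any $\gamma<(1-\alpha)/2$. We have $\mu=\mu'=0$ and $C=C'=(1+k/4)(n/m)I$, so
$$D^2=\frac{n^2}{m}\sum_{l\ge k}\frac{(\mathbb E\zeta^l-\mathbb E\zeta'^{\,l})^2}{l!\,\big((1+k/4)\,n/m\big)^l}\asymp\frac{m^{k-1}}{n^{k-2}}.$$
The outputs share all moments below order $k$. They are asymptotically indistinguishable when $m\ll n^{(k-2)/(k-1)}$, and asymptotically perfectly distinguishable when $m\gg n^{(k-2)/(k-1)}$.

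For $k=3$ the threshold is $m=\sqrt n$, and the two output laws are mirror images. Above the threshold, each is therefore at total variation distance at least $1/2-o(1)$ from their common Gaussian model.

### 3.3 Guarantees for Small $\delta$

The additive error in Theorem 3.1 is unsuitable when $\delta$ decreases quickly with $n$. The next result removes it, at the cost of a factor depending on $\gamma$.

**Theorem 3.2.** *For every $\gamma\in(0,1]$ there are constants $K_\gamma,n_\gamma$ with the following property. Let $n\ge n_\gamma$, $\epsilon\le1$, $0<\delta\le1/4$ and $L=\ln(2/\delta)$. Suppose that the noise is $\gamma$-admissible and $r\le1/\ln(n/\delta)$. If*
$$K_\gamma\,N\Big(\iint e^{Lu}\,d\nu\,d\nu\Big)^{1/2}+\frac1n\le\epsilon,$$
*then $\delta_\epsilon(Y,Y')\le\delta$ and $\delta_\epsilon(Y',Y)\le\delta$.*

## 4 KERNEL GAUSSIAN MECHANISM

### 4.1 Mechanism

Although $D$ involves moments of all orders, it can be computed from pairwise inner products. Suppose that the records lie in a set of known Euclidean diameter $R>0$, and that the curator can simulate $P$ and $Q$ independently of the private dataset. Let $\Psi$ be any set of pairs $(\theta_i,\theta_j)$. The mechanism proceeds as follows.

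1. Draw $n^2$ records from each law, and form the empirical laws $\hat P,\hat Q$.
2. Consider the scales $\sigma=(1+1/n)^l\,n^\gamma R$ for $l=0,1,\dots$, ending with the first that exceeds $n^2R$.
3. For each scale and each pair in $\Psi$, compute the laws of $G,G'$ from $\hat P,\hat Q$ and $\Gamma=\sigma^2I$. Estimate $\delta_\epsilon(G,G')$ by averaging $n$ independent draws in (1).
4. Let $\hat\sigma$ be the first scale at which all estimates are at most $\delta$, or the last scale if there is none. Release the sum with noise $\mathcal N(0,\hat\sigma^2I)$.

This takes polynomially many real operations in $n$ and $m$.

**Theorem 4.1.** *Fix $\gamma\in(0,1]$ and $\epsilon\ge0$. There is a sequence $\omega'_n\to0$, depending only on $\gamma$ and $\epsilon$, such that both statements below hold with probability at least $1-\omega'_n$ over the calibration.*

1. *Noise of scale $\hat\sigma$ gives $(\epsilon,\delta+\omega'_n)$-distribution privacy for $\Psi$.*
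2. *If noise $\mathcal N(0,\sigma^2I)$ gives $(\epsilon,\delta-\omega'_n)$-distribution privacy for $\Psi$, then $\hat\sigma\le(1+1/n)\max(\sigma,n^\gamma R)$.*

A linear change of coordinates gives the same result for any fixed shape of the noise covariance.

### 4.2 Unstructured Queries

The number of samples in Theorem 4.1 does not depend on the dimension. A birthday argument, standard in uniformity testing, shows that some structure is needed for this.

**Proposition 4.1.** *Suppose that a procedure sees $M$ samples from each of two query distributions on $\{-1,1\}^m$ and selects a Gaussian noise scale $\sigma$. Suppose that, for every pair of distributions, the selected scale gives $(1,1/2)$-distribution privacy in both orders with probability at least $0.9$. When both distributions are uniform, so that no noise is needed, it selects*
$$\sigma^2>\frac{m}{8\ln(10^4M^2)}-1$$
*with probability at least $0.89$.*

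## 5 CONCLUDING REMARKS

For sums of independent bounded records with admissible noise, the asymptotic privacy of a global property is determined by the means, the covariances and one kernel distance. These can be estimated efficiently, so the curator no longer has to assume a shape for the query distribution.

Several questions remain. We give no explicit rate for $\omega_n$, and our constants are not tuned for small datasets. Theorem 4.1 compares Gaussian noise scales, rather than all mechanisms. It would also be useful to know whether one additional coordinate suffices for dependent records or for trained models.

## A SCORE ESTIMATES

We write $\|A\|$ for the Euclidean norm of a tensor and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. The letter $K$ denotes a constant that may change between occurrences. It may depend on fixed tensor orders and on assumed bounds, but never on $m$ or $n$.

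### A.1 First Derivatives

**Lemma A.1.** *Let $W$ be a sum of at most $n$ independent records and independent noise $\mathcal N(0,\Gamma)$. Suppose that each record has support of $|\cdot|_\Gamma$-diameter at most $r$. Let $p$ be the density of $W$ and $\xi=-\nabla\log p(W)$. If $n\ge3$, $q\ge2$ and $r^2\max(q,\ln n)\le1$, then for every $v$, with $s=|v|_{\operatorname{Cov}W}$,*
$$\|\langle v,\xi\rangle\|_2\le(1+Kr)s,\qquad\|\langle v,\xi\rangle\|_q\le K\sqrt q\,s.$$

*Proof.* We may assume that $\Gamma=I$ and that the records $X_l$ are centered.

*Step 1: an identity for a two-point record.* Let $\varphi$ be the standard normal density. For $0<b\le r/2$, put
$$g(z)=-b\varphi'(z)-2b\sum_{l\ge1}\varphi'(z+2lb).$$
Then
$$g(y-b)-g(y+b)=-b\big(\varphi'(y-b)+\varphi'(y+b)\big).\tag{3}$$
The function $g(z)-g(-z)=-2b\sum_{l\in\mathbb Z}\varphi'(z+2lb)$ has period $2b$, so $z\mapsto g(-z)$ also satisfies (3). By Poisson summation and $r^2\ln n\le1$,
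$$|g(z)-g(-z)|\le\sum_{l\ne0}\frac{\pi|l|}{b}e^{-\pi^2l^2/(2b^2)}\le\frac{Kr}{n}.$$
Hence $z\mapsto g(|z|)$ satisfies (3) exactly for $|y|\ge b$, and with error at most $Kr/n$ for $|y|<b$.

Put $\psi_b(z)=g(|z|)/\varphi(z)$. Let $\zeta$ be standard normal and $\tau$ an independent uniform sign. The density of $\zeta+\tau b$ is at least $\varphi(1)$ on $[-b,b]$. Integration by parts therefore gives a function $\eta_b$ with $|\eta_b|\le Kr/n$ such that, for smooth compactly supported $f$,
$$b\,\mathbb Ef'(\zeta+\tau b)=\mathbb E\big[\big(\tau\psi_b(\zeta)+\eta_b(\zeta+\tau b)\big)f(\zeta+\tau b)\big].\tag{4}$$

For $z\ge0$, the value $\psi_b(z)$ is the trapezoidal sum with step $2b$ of $F(t)=(z+t)e^{-zt-t^2/2}$ on $[0,\infty)$. This function is unimodal, is at most $z+1$, and has integral $1$. Thus
$$|\psi_b(z)-1|\le b\int_0^\infty|F'|\le2b(1+|z|).\tag{5}$$
The bound holds for negative $z$ because $\psi_b$ is even.

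*Step 2: a representation of the score.* Put $a=(\operatorname{Cov}W)^{-1}v$, so that $|a|\le s$. Let $X_l'$ be independent copies of the records, and define
$$\Delta_l=X_l-X_l',\qquad V_l=\tfrac12\langle a,\Delta_l\rangle\Delta_l,\qquad\psi_l=\psi_{|\Delta_l|/2}\big(\langle Z,\Delta_l\rangle/|\Delta_l|\big),$$
with $\psi_l=1$ if $\Delta_l=0$.

Condition on the unordered pair $\{X_l,X_l'\}$, the other records, and the component of $Z$ orthogonal to $\Delta_l$. If $\Delta_l\neq0$, then $\Delta_l=2\tau be$ for a fixed unit vector $e$, and $W$ is a constant plus $(\zeta+\tau b)e$. Multiplying (4) by $2b\langle a,e\rangle$ and averaging gives
$$\mathbb E\langle V_l,\nabla f(W)\rangle=\mathbb E\big[(\langle a,\Delta_l\rangle\psi_l+\eta_l)f(W)\big],\qquad|\eta_l|\le\frac{Kr}n|\langle a,\Delta_l\rangle|.$$

Let $V=\sum_l(V_l-\mathbb EV_l)$. Since $\mathbb EV_l=(\operatorname{Cov}X_l)a$, we have $v=\sum_lV_l+a-V$. Gaussian integration by parts gives
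$$\mathbb E\langle a-V,\nabla f(W)\rangle=\mathbb E[\langle a-V,Z\rangle f(W)].$$
Add these identities. The copies $X_l'$ are centered and independent of $W$, so
$$\langle v,\xi\rangle=\langle a,W\rangle+\mathbb E[T_1+T_2+T_3\mid W],$$
where $T_1=\sum_l\langle a,\Delta_l\rangle(\psi_l-1)$, $T_2=-\langle V,Z\rangle$ and $T_3=\sum_l\eta_l$.

*Step 3: the remainders.* The sum $U=\sum_l\langle a,\Delta_l\rangle^2$ has mean at most $2s^2$, and its terms are independent and at most $r^2s^2$. Bernstein's inequality gives $\|U\|_{q/2}\le K(1+qr^2)s^2\le Ks^2$.

The $\Delta_l$ are independent and symmetric, and $\psi_l$ is unchanged when $\Delta_l$ changes sign. Apply Khintchine's inequality to these signs, then Minkowski's inequality in $Z$, and then (5). This gives
$$\|T_1\|_q\le\sqrt q\cdot Kr\sqrt q\,\|U^{1/2}\|_q\le Krqs.$$
Symmetrization and the Hilbert space Khintchine inequality give $\||V|\|_q\le K\sqrt q\,r\|U^{1/2}\|_q$. Since $V$ is independent of $Z$, it follows that $\|T_2\|_q\le Krqs$. Cauchy–Schwarz gives $\|T_3\|_q\le Krs$.

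Finally, $\|\langle a,W\rangle\|_2=s$, and symmetrization gives $\|\langle a,W\rangle\|_q\le K\sqrt q\,s$. Both claims follow, since $rq\le\sqrt q$. ∎

### A.2 Higher Derivatives

Let $Y$ have density $p$. For a symmetric tensor $A$ of order $k$, define
$$S_Y(A)=(-1)^k\langle A,\nabla^kp\rangle/p.$$
If $f$ is bounded and $g(x)=\mathbb Ef(Y+x)$, then
$$\langle A,\nabla^kg(x)\rangle=\mathbb E[f(Y+x)\,S_Y(A)(Y)].\tag{6}$$

**Lemma A.2.** *Fix $k$. Let $Y$ be a noisy sum of at most $n$ independent records having at most three distinct laws, with $r\le1/\ln n$. Put $\tilde A=((\operatorname{Cov}Y)^{-1})^{\otimes k}A$. For large $n$:*

*(a) If $q\ge2$ and $kqr^2\le1$, then $\|S_Y(A)(Y)\|_q\le Kq^{k/2}\langle A,\tilde A\rangle^{1/2}$.*

*(b) Uniformly in $Y$ and $A$, we have $\|S_Y(A)(Y)\|_2^2\le(k!+o(1))\langle A,\tilde A\rangle$.*

*Proof.* Normalize $\operatorname{Cov}Y=I$. For a fixed $B\ge k$, split $Y$ into $B$ independent blocks. Each block receives noise $\mathcal N(0,\Gamma/B)$, and the records of each law are divided as evenly as possible. A record has covariance at most $r^2\Gamma\preceq r^2I$, so each block has covariance at least $(1/B-3r^2)I$.

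Lemma A.1 applies to each block with $r\sqrt B$ in place of $r$. The block scores $\xi_1,\dots,\xi_B$ are independent and centered, with $\operatorname{Cov}\xi_b\preceq(1+o(1))BI$. Placing one derivative on each of $k$ distinct factors of the convolution gives
$$S_Y(A)(Y)=\mathbb E[\langle A,\xi_{b_1}\otimes\dots\otimes\xi_{b_k}\rangle\mid Y].\tag{7}$$

For (a), take $B=k$. For any matrix $T$, Lemma A.1 and Minkowski's inequality over the rows give $\||T\xi_b|\|_q\le K\sqrt q\,\|T\|$. Apply this conditionally to each of the $k$ factors.

For (b), average (7) over all $k$-subsets of blocks. Before conditioning on $Y$, the terms for different subsets are orthogonal. The second moment is therefore at most $(1+o(1))B^k\|A\|^2/\binom Bk$. Let $n\to\infty$ and then $B\to\infty$. ∎

## B APPELL POLYNOMIALS

### B.1 Diagram Bounds

For a tensor $A$ of order at least two, let $\|A\|_\flat$ be the largest operator norm obtained by dividing its indices into two nonempty groups and viewing it as a matrix.

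Let $\lambda$ be a finite signed measure on $k$-tuples of vectors of length at most $\rho$. If $\int x_lx_l^{\mathrm T}\,d|\lambda|\preceq\beta I$ for every $l$, then
$$\Big\|\int x_1\otimes\dots\otimes x_k\,d\lambda\Big\|_\flat\le\beta\rho^{k-2}.\tag{8}$$
Indeed, for a tensor $T$ of order $l\ge1$, bounding all but one vector by $\rho$ gives
$$\int\langle T,x_1\otimes\dots\otimes x_l\rangle^2\,d|\lambda|\le\beta\rho^{2l-2}\|T\|^2.$$
Apply this to both groups of indices and use Cauchy–Schwarz.

For the rest of this section, $Y$ is a noisy sum with $\operatorname{Cov}Y\preceq KI$, whose records have supports of Euclidean diameter at most $\rho\le1$. For $k\ge3$, the $k$th cumulant of a record is a fixed linear combination of expected tensor products of centered independent copies, with repetitions. Summing over the records and using (8), the $k$th cumulant of $Y$ has $\|\cdot\|_\flat$ norm at most $K\rho^{k-2}$.

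Let $\Lambda(w)=\log\mathbb Ee^{\langle w,Y\rangle}$. Define the polynomials $H_Y(A)$, linear in the symmetric tensor $A$, by
$$e^{\langle w,y\rangle-\Lambda(w)}=\sum_{k\ge0}\frac{H_Y(w^{\otimes k})(y)}{k!}.$$
The leading term of $H_Y(A)$ is $\langle A,y^{\otimes k}\rangle$. The polynomials of orders one and two depend only on the mean and covariance.

Expanding $\exp(\Lambda(\sum_lw_l)-\sum_l\Lambda(w_l))$ gives the diagram formula for $\mathbb E\prod_lH_Y(T_l)(Y)$. Call the indices of $T_l$ a *row*. The expectation is a sum over the partitions of all indices in which every block meets at least two rows. Each partition, or *diagram*, contributes the contraction of the $T_l$ with one cumulant of $Y$ for each block.

**Lemma B.1.** *Each diagram has absolute value at most $K\prod_l\|T_l\|$. If some block has size at least three, the bound gains a factor $\rho$. If all blocks are pairs and row $l$ is joined to two different rows, then $\|T_l\|$ may be replaced by $\|T_l\|_\flat$.*

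*Proof.* Order the rows, and place each block immediately after the first row that it meets. In this order, the contraction is a composition of linear maps, each tensored with an identity. It is bounded by the product of their operator norms.

Every block has both incoming and outgoing indices, so it costs at most the $\|\cdot\|_\flat$ norm of its cumulant. Every row costs at most $\|T_l\|$. For the last claim, place row $l$ between two of its neighbors, so that it also has indices of both kinds. ∎

In particular, for symmetric $A$ of order $k$,
$$\mathbb E\,H_Y(A)(Y)^2=k!\,\langle A,(\operatorname{Cov}Y)^{\otimes k}A\rangle+O(\rho)\|A\|^2.\tag{9}$$

### B.2 Scores Are Nearly Polynomials

**Lemma B.2.** *In Lemma A.2, suppose also that $K^{-1}I\preceq\operatorname{Cov}Y\preceq KI$ and $\rho\to0$. Then*
$$\|S_Y(A)(Y)-H_Y(\tilde A)(Y)\|_2=o(1)\|A\|.$$

*Proof.* Integrating by parts $k$ times gives $\mathbb E[S_Y(A)H_Y(\tilde A)]=k!\langle A,\tilde A\rangle$. By Lemma A.2(b) and (9), both second moments are at most this quantity plus $o(1)\|A\|^2$. Expand the square. ∎

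## C PROOF OF THEOREM 3.1

### C.1 Interpolation

The case $i=j$ is trivial. By symmetry, assume $i<j$. After an affine change of coordinates, $\bar C=I$ and $c=0$, so every record has length at most $\rho$. Define
$$A_k=N\int x^{\otimes k}\,d\nu,\qquad\kappa=\lceil4/\gamma\rceil.$$
Then $A_1=\mu'-\mu$ and $A_2=C'-C$. Since $\|A_k\|\le2n\rho^k$,
$$D^2=\sum_{k\ge3}\frac{\|A_k\|^2}{k!}=\sum_{k=3}^\kappa\frac{\|A_k\|^2}{k!}+o(1).\tag{10}$$

Let $d=A_1/N$ be the difference of the record means, so $|d|\le\rho$. Let $\Sigma_P,\Sigma_Q$ be the record covariances. Then
$$N\int xx^{\mathrm T}d(P+Q)=N\Sigma_P+N\Sigma_Q+\tfrac12Ndd^{\mathrm T}.\tag{11}$$
As $N\Sigma_P\preceq C$ and $N\Sigma_Q\preceq C'$, inequality (8) gives
$$\|A_k\|_\flat\le(2+\rho|A_1|)\,\rho^{k-2}\qquad(k\ge2).\tag{12}$$

For $t\in[0,1]$, let $Y_t$ be the output when each of the $N$ changing records has law $P_t=P+t\nu$. Thus $Y_0$ and $Y_1$ have the laws of $Y$ and $Y'$. Write $p_t,\mu_t,C_t,\Lambda_t,S_t,H_t$ for the associated objects. We have
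$$C_t=(1-t)C+tC'+t(1-t)Ndd^{\mathrm T},\qquad\|Ndd^{\mathrm T}\|\le\rho|A_1|.\tag{13}$$

**Lemma C.1.** *Suppose that $|A_1|\le K$, that $2\le k\le\kappa$, and that $\|A_l\|\le s^l$ for all $l\le k$, where $s\ge1$. Then*
$$\big\|H_0(A_k)(Y_t)-H_t(A_k)(Y_t)-t\|A_k\|^2\big\|_2\le Ks^k\big(\|A_k\|_\flat+\rho\|A_k\|\big).$$

*Proof.* Define symmetric tensors $A_l'$ and $B_l$ by
$$a(w)=\frac{N\int e^{\langle w,x\rangle}d\nu}{\int e^{\langle w,x\rangle}dP}=\sum_{l\ge1}\frac{\langle A_l',w^{\otimes l}\rangle}{l!},\qquad e^{\Lambda_t(w)-\Lambda_0(w)}=\Big(1+\frac{t\,a(w)}N\Big)^N=\sum_{l\ge0}\frac{\langle B_l,w^{\otimes l}\rangle}{l!}.$$
The reciprocal of the denominator has constant term $1$, and its coefficient of order $l\ge1$ has norm at most $K\rho^l$. Hence $\|A_l'-A_l\|\le K\rho s^{l-1}$.

By the binomial theorem, for $1\le l\le k$ the tensor $B_l$ equals $tA_l'$ plus a bounded linear combination of symmetrized products. Each product has at least two factors among the $A'$, with total order $l$. In particular, $\|B_l\|\le Ks^l$.

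Multiplying generating functions gives
$$H_0(A_k)=\sum_{l=0}^k\binom kl H_t(A_k\cdot B_l),$$
where the dot contracts $l$ indices. The term $l=0$ is $H_t(A_k)$. For $0<l<k$ we have $\|A_k\cdot B_l\|\le Ks^l\|A_k\|_\flat$, and (9) bounds the corresponding term.

The term $l=k$ is the constant $\langle A_k,B_k\rangle$. Here $tA_k'$ contributes $t\|A_k\|^2+O(\rho s^k\|A_k\|)$, and each product contributes $O(s^k\|A_k\|_\flat)$. ∎

It suffices to show that every sequence of admissible instances with $n\to\infty$ has a subsequence along which the two privacy curves differ by $o(1)$. After passing to a subsequence, one of the following cases holds.

### C.2 The Distinguishable Cases

In each of these three cases, both pairs have total variation distance tending to $1$. Both curves then tend to $1$.

*Case 1: $|A_1|\to\infty$.* Project onto $A_1$ and use Chebyshev's inequality with $C,C'\preceq2I$.

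*Case 2: the least eigenvalue of $C$ or $C'$ tends to $0$.* In the corresponding direction, one output has vanishing variance. The other has variance tending to $2$ and, after centering, is asymptotically normal by Lindeberg's theorem. A shrinking interval separates them. It also separates $G$ from $G'$.

*Case 3: $|A_1|$ is bounded and $s=\max_{k\le\kappa}\|A_k\|^{1/k}\to\infty$.* We may assume that the maximum is attained at a fixed $k\ge2$. Put $T=H_0(A_k)/\|A_k\|$. By (9), (12) and Lemma C.1,
$$\|T(Y_0)\|_2\le K,\qquad\big\|T(Y_1)-\|A_k\|\big\|_2\le K(1+\rho\|A_k\|)=o(\|A_k\|).$$
Thus $T$ separates the outputs. If $k\ge3$, then $D\to\infty$, and the last coordinate separates $G$ from $G'$. If $k=2$, then $T$ has bounded variance under both Gaussians, with means $0$ and $\|A_2\|+O(1)$.

### C.3 The Remaining Case

Now $\|A_k\|\le K$ for all $k\le\kappa$, and $C,C'\succeq I/K$. All estimates below are uniform in $t$.

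*Step 1: differentiating the density.* Let $V_t$ be $Y_t$ with one changing record removed. For $|f|\le1$, put $g(x)=\mathbb Ef(V_t+x)$. Then
$$\frac d{dt}\mathbb Ef(Y_t)=N\int g\,d\nu.\tag{14}$$
The covariance of $V_t$ is at least $C_t-\rho^2I$. By (6) and Lemma A.2(a), we have $\|\nabla^kg(x)\|\le K$ for all $x$ and $k\le\kappa+1$. Taylor's theorem gives
$$N\int g\,d\nu=\sum_{k=1}^\kappa\frac{\langle A_k,\nabla^kg(0)\rangle}{k!}+O(n\rho^{\kappa+1}).$$
Replacing $\nabla^kg(0)$ by $\int\nabla^kg\,dP_t$ costs $O(\rho)$ and restores the missing record. Apply (6) to $Y_t$ and take the supremum over $f$. This gives
$$\int\Big|\partial_tp_t-p_t\sum_{k=1}^\kappa\frac{S_t(A_k)}{k!}\Big|=o(1).\tag{15}$$

*Step 2: identifying the derivative.* By Lemma B.2, we may replace $S_t(A_k)$ in (15) by $H_t((C_t^{-1})^{\otimes k}A_k)$.

Let $\phi_t$ be the density of $\mathcal N(\mu_t,C_t)$. Direct differentiation gives
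$$\partial_t\log\phi_t=H_t(C_t^{-1}A_1)+\tfrac12H_t(C_t^{-1}\dot C_tC_t^{-1}).$$
By (13), $\|\dot C_t-A_2\|=o(1)$. The terms $k=1,2$ therefore sum to $\partial_t\log\phi_t$, up to $o(1)$ in $L_2(p_t)$.

Now let $k\ge3$. By (13), both $\|C_t-I\|$ and $\|C_t^{-1}-I\|$ are bounded. Applying a matrix $B$ to one index of $A_k$ gives a tensor of norm at most $\|B\|\,\|A_k\|_\flat$. Changing one index at a time and using (12), we obtain
$$\|(C_t^{\pm1})^{\otimes k}A_k-A_k\|=O(\rho).\tag{16}$$
Define
$$h=\sum_{k=3}^\kappa\frac{H_0(A_k)}{k!},\qquad\ell_t=\log\frac{\phi_t}{\phi_0}+th-\frac{t^2D^2}2.$$
By (9), (10), (16) and Lemma C.1, the terms with $k\ge3$ sum to $h-tD^2$, up to $o(1)$ in $L_2(p_t)$. Hence
$$\int|\partial_tp_t-p_t\,\partial_t\ell_t|=o(1).\tag{17}$$

*Step 3: the likelihood ratio.* When $\partial_t\ell_t$ is expanded in the polynomials $H_0$, all its coefficient tensors have bounded norm. This includes the constant term, because $\|C_t-C_0\|$ and $|\mu_t-\mu_0|$ are bounded. Thus (9) gives $\mathbb E|\partial_t\ell_t(Y_0)|\le K$.

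Let $E_M=\{y:\sup_t|\ell_t(y)|\le M\}$. Since $\ell_0=0$, Markov's inequality gives $\Pr(Y_0\notin E_M)\le K/M$. Integrating $\partial_t(p_te^{-\ell_t})$ and using (17),
$$\int_{E_M}|p_1e^{-\ell_1}-p_0|\le e^M\,o(1).$$
Let $n\to\infty$ and then $M\to\infty$. We conclude that
$$\log\frac{p_1}{p_0}(Y_0)-\ell_1(Y_0)\to0\quad\text{in probability}.\tag{18}$$

*Step 4: its distribution.* Put $Q_2=\log(\phi_1/\phi_0)$. This is a combination of polynomials $H_0$ of order at most two, with bounded coefficient norms. Let $W\sim\mathcal N(\mu,C)$, and let $\zeta$ be an independent standard normal variable. We claim that every fixed joint moment of $(Q_2(Y_0),h(Y_0))$ differs by $o(1)$ from that of $(Q_2(W),D\zeta)$.

Expand the moment into diagrams. By Lemma B.1, those with a block of size at least three are $o(1)$. By the same lemma and (12), so are the pair diagrams in which a row of order at least three has two different neighbors.

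In any remaining diagram, a row of order at least three has exactly one neighbor. That neighbor also has order at least three, so it has no other neighbor. These rows therefore form isolated couples of equal order. Summed over orders and pairings, each couple contributes
$$\sum_{k=3}^\kappa\frac{\langle A_k,C^{\otimes k}A_k\rangle}{k!}=D^2+o(1),$$
by (10) and (16). The diagrams on the other rows are exactly those for $Q_2(W)$. This proves the claim.

The variables $Q_2(W)+D\zeta-D^2/2$ are Gaussian polynomials of degree two with bounded second moments. They have uniformly subexponential tails. Along a further subsequence they therefore converge, together with all their moments, to a law determined by its moments. By the claim and (18), $\log(p_1/p_0)(Y_0)$ converges to the same law.

Finally, $Q_2(W)+D\zeta-D^2/2$ is exactly the log-likelihood ratio of $G'$ to $G$, evaluated at $G$. By (1), each privacy curve is the expectation of the same bounded continuous function of the log-likelihood ratio. The two curves thus have the same limit. ∎

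## D ADDITIONAL PROOFS

### D.1 Proof of Inequality (2)

Use the coordinates of Appendix C.1. Since $|u|\le\rho^2\le1$, we have $|e^u-1-u-u^2/2|\le\rho^2u^2$. Hence $D$ is at most $\rho$ times the Euclidean norm of the matrix (11). When $n/4\le i,j\le3n/4$, we have $N(\Sigma_P+\Sigma_Q)\preceq4\,\Delta p\,I$. The remaining term in (11) has norm at most $\rho|A_1|$. ∎

### D.2 Proof of Theorem 3.2

Use the notation of Appendix C.1 and the function $g$ of (14), with $f$ the indicator of a set. We have
$$N^2\iint e^{Lu}\,d\nu\,d\nu=\sum_{k\ge1}\frac{L^k\|A_k\|^2}{k!}.\tag{19}$$
Take $K_\gamma\ge1$. The hypothesis and $L\ge2$ imply $\|A_2\|\le1$. Thus $C,C'\succeq I/2$, and $\operatorname{Cov}V_t\succeq I/3$ for large $n$.

Put $\delta_0=e^{-L}$. For large $n$ we have $(\kappa+1)Lr^2\le1$, so Lemma A.2(a) applies with $q=L$. By (6) and Hölder's inequality, for $1\le k\le\kappa+1$,
$$\|\nabla^kg(x)\|\le KL^{k/2}g(x)^{1-1/L}\le eKL^{k/2}\big(g(x)+\delta_0\big).$$
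The case $k=1$, together with $\sqrt L\rho\le1$, shows that $g+\delta_0$ varies by a bounded factor on the ball of radius $\rho$. On this ball it is therefore comparable to $\pi(t)+\delta_0$, where $\pi(t)=\mathbb Ef(Y_t)=\int g\,dP_t$. Taylor's theorem in (14) gives
$$|\pi'(t)|\le K\Big(\sum_{k=1}^\kappa L^{k/2}\|A_k\|+n(\sqrt L\rho)^{\kappa+1}\Big)\big(\pi(t)+\delta_0\big).$$

By Cauchy–Schwarz, the sum is at most a constant times the square root of (19). Since $L\rho\le1$, we have $\sqrt L\rho\le n^{-\gamma/2}$, so the last term contributes at most $1/n$ for large $n$. For a suitable $K_\gamma$, it follows that $|\pi'|\le\epsilon(\pi+\delta_0)$.

Integrating gives $\pi(1)\le e^\epsilon\pi(0)+(e^\epsilon-1)\delta_0$, and likewise with the endpoints exchanged. Finally, $(e^\epsilon-1)\delta_0\le\delta$. ∎

### D.3 Proof of Theorem 4.1

Let $\sigma_0=n^\gamma R$, and let $\varphi_x$ be the density of $\mathcal N(x,\sigma_0^2I)$. Put $p=\int\varphi_x\,dP$ and $\hat p=\int\varphi_x\,d\hat P$, and fix $x_0\in\operatorname{supp}P$. We have $\int\varphi_x^2/\varphi_{x_0}=e^{|x-x_0|^2/\sigma_0^2}$ and $\int p^2/\varphi_{x_0}\ge1$. Hence
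$$\mathbb E\int\frac{(\hat p-p)^2}{\varphi_{x_0}}\le\frac{\exp(n^{-2\gamma})-1}{n^2}.$$
By Cauchy–Schwarz, the expected total variation distance between $\hat p$ and $p$ is at most $n^{-1-\gamma}$. The same holds for $Q$. With probability at least $1-2n^{-\gamma/2}$, both distances are at most $n^{-1-\gamma/2}$.

On this event, replace the records one at a time. Adding other records or further noise cannot increase total variation. The outputs under $(P,Q)$ and $(\hat P,\hat Q)$ are therefore within $n^{-\gamma/2}$, simultaneously for all $\theta_i$ and all $\sigma\ge\sigma_0$. Their privacy curves differ by at most $(1+e^\epsilon)n^{-\gamma/2}$.

For large $n$, every candidate scale is admissible for $(\hat P,\hat Q)$, so Theorem 3.1 applies. By Hoeffding's inequality, each Monte Carlo estimate has error at most $n^{-1/4}$, except with probability $2e^{-2\sqrt n}$. There are $O(n^3\ln n)$ estimates. Thus, with probability $1-o(1)$, all of them are within $o(1)$ of the true privacy curves.

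The first claim follows if some scale passes the test. Otherwise $\hat\sigma>n^2R$, and any two outputs are within total variation distance $nR/\hat\sigma\le1/n$.

For the second claim, the true curves are nonincreasing in $\sigma$. The first candidate that is at least $\max(\sigma,\sigma_0)$ therefore passes the test. If there is no such candidate, then $\hat\sigma\le\sigma$. ∎

### D.4 Proof of Proposition 4.1

Let $P$ be uniform on $\{-1,1\}^m$. Let $Q$ be uniform on a list of $100M^2$ independent draws from $P$. The probability that $M$ samples from $Q$ repeat a position in the list is at most $1/200$. Averaged over the list, the input of the procedure on $(P,Q)$ is thus within total variation distance $1/200$ of its input on $(P,P)$.

Fix any list, and suppose that $1+\sigma^2\le m/(8\ln(10^4M^2))$. Let $S$ be the set of outputs having inner product at least $m/2$ with some listed point. Under $Q$, a Gaussian tail bound gives
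$$\Pr(S)\ge1-e^{-m/(8(1+\sigma^2))}\ge0.99.$$
Under $P$, each inner product is subgaussian with variance proxy $m(1+\sigma^2)$, so
$$\Pr(S)\le100M^2e^{-m/(8(1+\sigma^2))}\le0.01.$$
This violates $(1,1/2)$-distribution privacy. The procedure must therefore select a larger scale with probability at least $0.9$ on every such pair $(P,Q)$. It does so with probability at least $0.895$ on $(P,P)$. ∎
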